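# A Topological Law for the Bias and Tails of Riemannian Implicit Differentiation With Inner Losses Affine in Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for Riemannian implicit differentiation assume a strongly convex inner loss or a contractive gradient map. Neither can hold on the whole of a compact manifold. In this article, we determine exactly when the method is correct on compact manifolds, for smooth identifiable inner losses that are affine in Gaussian data. The answer depends on one integer β, the lowest dimension in which some sublevel set of the inner loss has a hole. For r ≥ 1, the implicit gradient is unbiased with a finite rth moment for every outer task if and only if r < β + 1. In particular, it is always unbiased if and only if no data produce a spurious nondegenerate local minimum. In that case, the worst-case bias of K Neumann terms has exact order K^(−β), and a small perturbation of the loss of size τ causes bias O(τ^β). When β ≥ 1 and the outer parameters move the data mean, we prove convergence with a local inner solver and no spectral gap. Finally, on real Grassmann manifolds and rotation groups, no consistent solution rule of any kind has an unbiased pathwise derivative of finite variance.**

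***Index Terms*—Heavy tails, implicit differentiation, Morse theory, Riemannian bilevel optimization, spurious local minima.**

## I. Introduction

Riemannian bilevel optimization tunes parameters $\theta$ through the solution of a problem on a manifold $\mathcal M$. With random data $a$, it reads

$$\min_\theta\ \bar{\mathcal F}(\theta):=\mathbb E\,\mathcal F(x^*(\theta,a),\theta)\quad\text{s.t.}\quad x^*(\theta,a)\in\arg\min_{x\in\mathcal M}\mathcal L(x,\theta,a).\tag{1}$$

Fan et al. [1] compute outer gradients by differentiating a fixed-point equation and truncating a Neumann series. They assume strong convexity and contraction, observe that their analysis does not use the topology of $\mathcal M$, and leave multiple inner solutions to future work.

On a compact manifold, such as a Stiefel or Grassmann manifold, these assumptions cannot hold globally. The minimizer and the maximizer of the loss are two fixed points of the gradient map. Two difficulties follow.

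1) The inner solution may jump. Ties have probability zero, but they can contribute to $\nabla\bar{\mathcal F}$, and implicit differentiation does not see them.
2) The inner Hessian may be nearly singular. The implicit gradient can then have heavy tails, and the Neumann series has no uniform geometric rate.

In this article, we show that one integer governs both difficulties. We consider inner losses that are affine in Gaussian data and identifiable, meaning that each point of $\mathcal M$ is the unique nondegenerate solution for some data. Examples include nonlinear least squares on an embedded manifold, principal component analysis (PCA) of a noisy matrix, and Procrustes problems. Let $\beta$ be the lowest dimension of a sphere that cannot be filled inside some sublevel set.

Our contributions are as follows.

1) We prove that implicit differentiation is unbiased with a finite $r$th moment for all tasks exactly when $r<\beta+1$. Thus the absence of spurious local minima, usually studied for the sake of the inner solver, is also necessary and sufficient for correct outer gradients.
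2) For $\beta\ge1$, we obtain the sharp exponents of the condition-number tail, the Neumann truncation bias, and the bias under perturbation of the loss. We deduce convergence when $\theta$ moves the data mean.
3) We show that the topology of $\mathcal M$ limits the moments for every consistent solution rule, whatever its loss. The standard Stiefel and Grassmann losses attain this limit.

## II. Related Work

### A. Riemannian Optimization

The Morse theory of distance and height functions is classical [2]. Connectedness of their sublevel sets underlies Banchoff's two-piece properties [3] and the theory of tight and taut submanifolds [4]. We use this viewpoint and the normal coordinates of Weyl's tube formula [5].

Breiding and Vannieuwenhoven [6] express the condition number of Riemannian approximation through curvature. Demmel [7] relates condition-number tails to the codimension of an algebraic set of ill-posed inputs. For eigenvalue gaps and singular values, the tail exponents are classical [8], [9]. Our law derives such exponents from sublevel-set topology, without symmetry or algebraic structure.

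Hardt and Lin [10] construct Sobolev retractions onto highly connected manifolds. We determine when the map defined by an optimization problem has this regularity. Theorem 6 applies an averaging argument of Schoen and Uhlenbeck [11].

### B. Bilevel Optimization

The Riemannian analyses in [1], [12], and [13] require strong convexity. Euclidean extensions use parametric Morse–Bott conditions [14] or local Polyak–Łojasiewicz conditions [15]. Jiang et al. [16] handle bifurcations by smoothing the outer variable and sampling function values. Random linear perturbations are used for smoothing in [17] and [18]. These works do not characterize when the implicit formula itself is correct.

The closest work is in statistics. Hansen and Sokol [19] show that the divergence of a least-squares estimator can underestimate its degrees of freedom, and they relate the bias to the set of data with several solutions. Boundary terms for piecewise Lipschitz estimators appear in [20], and unbiasedness for reduced-rank estimators is proved in [21]. The analogous decomposition for Riemannian distance functions is in [22]. Proposition 2 extends this type of formula to general outer parameters. Our main results use it to give a necessary and sufficient landscape criterion for every moment.

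## III. Background

### A. Riemannian Manifolds

Throughout, $\mathcal M$ is a compact smooth manifold without boundary, of dimension $m\ge1$. A critical point is *nondegenerate* if its Hessian is invertible. Its *index* is the number of negative Hessian eigenvalues.

We use the basic theorem of Morse theory [2]. When the level passes a single nondegenerate critical point of index $j$, the sublevel set changes, up to homotopy equivalence, by attaching one $j$-cell.

### B. Riemannian Bilevel Optimization

In (1), let $\mathcal F$, $\ell$, and $\Psi$ be smooth, and let

$$\mathcal L(x,\theta,a)=\ell(x,\theta)-\langle a,\Psi(x,\theta)\rangle,\qquad a\sim N(\bar a,\sigma^2I_n),\quad\sigma>0.\tag{2}$$

Write $\rho$ for the density of $a$. Fix $\theta_0$, and suppose that $\Psi(\cdot,\theta_0)$ is an embedding. We identify $\mathcal M$ with its image in $\mathbb R^n$ and use the induced metric. At $\theta_0$, the inner losses are

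$$L_a(x)=\ell(x)-\langle a,x\rangle,\qquad a\in\mathbb R^n.\tag{3}$$

The optimal value is concave in $a$, hence differentiable almost everywhere. The minimizer is therefore almost surely unique for each $\theta$ near $\theta_0$.

*Assumption 1 (Identifiability):* Each $x\in\mathcal M$ is the unique global minimizer of some $L_a$, with a nondegenerate Hessian.

*Discussion:* For least squares, $\ell(x)=\|x\|^2/2$, take $a=x$. If $\mathcal M$ lies in a sphere centered at the origin, the assumption holds for every smooth $\ell$: take $a=\operatorname{grad}\ell(x)+Cx$ with $C$ large.

A *task* is any smooth choice of $(\ell,\Psi,\mathcal F)$ that reduces to (3) at $\theta_0$. Thus $\theta$ may affect a regularizer, the model, or the data. The $i$th *shift task* has $\theta\in\mathbb R^n$, $\theta_0=0$, $\mathcal L=L_{a+\theta}$, and $\mathcal F(x)=x_i$.

### C. Implicit Differentiation

Choose $C_0$ with $\|\operatorname{Hess}L_a\|\le C_0(1+\|a\|)$ on $\mathcal M$, and use the step size $\eta=1/(C_0(1+\|a\|))$. Let $H$ be the Hessian at $x^*$ and let $B=\partial_\theta\operatorname{grad}\mathcal L$. For a retraction $\Gamma$, differentiating $x^*=\Gamma_{x^*}(-\eta\operatorname{grad}\mathcal L)$ gives the outer gradient of [1] and its $K$-term truncation:

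$$g=\partial_\theta\mathcal F-B^\top H^{-1}\operatorname{grad}\mathcal F,\qquad g_K=\partial_\theta\mathcal F-\eta B^\top\sum_{k<K}(I-\eta H)^k\operatorname{grad}\mathcal F.\tag{4}$$

Let $\lambda$ be the smallest eigenvalue of $H$. The *contraction gap* is $\omega=\eta\lambda$, so the fixed-point map has local contraction factor $1-\omega$. Lemma 2 in the Appendix shows that $\omega>0$ almost surely.

## IV. Method

### A. Connectivity Index

*Definition 1:* The *connectivity index* $\beta$ is the smallest $j\ge0$ for which some continuous map from the sphere $S^j$ into some set $\{L_a<t\}$ does not extend to the ball within that set.

Thus $\beta\ge1$ means that all sublevel sets are connected, and $\beta\ge2$ means that they are also simply connected. The index can be computed from Hessians.

*Proposition 1:* Under Assumption 1, $\beta$ is the smallest index of a nondegenerate critical point, of any $L_a$, that is not the unique global minimizer of $L_a$.

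### B. Exact Outer Gradients

Let $\mathcal T$ be the set of data with exactly two global minimizers $x^\pm$, both nondegenerate. For a function $f$, write $[f]=f(x^+)-f(x^-)$. Let $\mathcal H^{n-1}$ denote Hausdorff measure.

*Proposition 2:* Under Assumption 1, $\mathcal T$ is a smooth hypersurface, possibly empty. For every task, $g$ is integrable, $\bar{\mathcal F}$ is differentiable at $\theta_0$, and

$$\nabla\bar{\mathcal F}(\theta_0)=\mathbb Eg-\int_{\mathcal T}\frac{[\mathcal F]\,[\partial_\theta\mathcal L]}{\|[x]\|}\,\rho\,d\mathcal H^{n-1}.\tag{5}$$

### C. Implementation

For the convergence analysis, we let $\theta$ move the data mean: the inner loss is $L_a$, with $a\sim N(b(\theta),\sigma^2I)$. This is (2) after recentering the noise. We run the method of [1] with a local second-order stopping rule. Put $V_K=\log(2K)$ if $\beta=1$, and $V_K=1$ if $\beta\ge2$.

**Algorithm 1** Implicit Differentiation With a Local Inner Solver

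**Input:** $\theta^1$, Neumann length $K$, and number of iterations $\Upsilon$.

For $t=1,\dots,\Upsilon$:

1. Draw $a\sim N(b(\theta^t),\sigma^2I)$ and set $\delta=\eta K^{-\beta-2}$.
2. Find $\hat x$ with $\|\operatorname{grad}L_a(\hat x)\|\le\delta$ and $\operatorname{Hess}L_a(\hat x)\succeq-\delta I$.
3. Evaluate the expression for $g_K$ at $\hat x$, and call the result $\hat g$.
4. Set $\theta^{t+1}=\theta^t-(\Upsilon V_K)^{-1/2}\hat g$.

Riemannian trust-region methods carry out Step 2 in a number of iterations polynomial in $1/\delta$ [23].

## V. Theoretical Analysis

Theorems 1–5 concern the model (2) under Assumption 1. Constants $c,C>0$ may depend on the manifold, loss, task, and data distribution. They do not depend on $\varepsilon$, $K$, $\tau$, or $\Upsilon$. All proofs are in the Appendix.

### A. Bias and Tail Analysis

*Theorem 1:* For each real $r\ge1$, the following are equivalent.

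1) For every task, $\mathbb Eg=\nabla\bar{\mathcal F}(\theta_0)$ and $\mathbb E\|g\|^r<\infty$.
2) $r<\beta+1$.
3) For every $a$, each nondegenerate critical point of $L_a$ is either its unique global minimizer or has index at least $\lfloor r\rfloor$.
4) The map $a\mapsto x^*(\theta_0,a)$ belongs to the Sobolev space $W^{1,r}_{\rm loc}(\mathbb R^n)$.

Moreover, if $\beta=0$, there is a task for which $g$ and all $g_K$ vanish identically, while $\nabla\bar{\mathcal F}(\theta_0)\ne0$.

In particular, unbiasedness with finite variance for all tasks is equivalent to simple connectivity of all sublevel sets. The moment threshold comes from the following law.

*Theorem 2:* If $\beta\ge1$, then

$$c\,\varepsilon^{\beta+1}\le\mathbb P(\omega\le\varepsilon)\le C\varepsilon^{\beta+1},\qquad0<\varepsilon\le1.\tag{6}$$

For least squares, with $D=\max_{x\in\mathcal M}\|x-\bar a\|$, we also have

$$\mathbb P(\lambda\le\varepsilon)\le e\left[\left(2n+D^2/\sigma^2\right)\varepsilon\right]^{\beta+1}.\tag{7}$$

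Bound (7) involves neither the curvature nor the volume of $\mathcal M$.

### B. Approximation Error Analysis

Under uniform contraction, truncation error decays geometrically [1]. Here its worst-case order is polynomial.

*Theorem 3:* If $\beta\ge1$, every task satisfies

$$\|\mathbb Eg_K-\nabla\bar{\mathcal F}(\theta_0)\|\le CK^{-\beta},\qquad\mathbb E\|g_K\|^2\le CV_K.$$

For each $K\ge1$, some shift task has bias at least $cK^{-\beta}$.

A small change in the loss can create spurious minima. The original index controls the resulting bias.

*Theorem 4:* Let $\beta\ge1$ and fix a task. There is $\tau_0>0$ such that, after adding to the inner loss any smooth $u(x)$ with $\|u\|_{C^2}\le\tau\le\tau_0$, the new problem satisfies

$$\|\mathbb Eg-\nabla\bar{\mathcal F}(\theta_0)\|\le C\tau^\beta.$$

For every $\beta\ge1$, this order is attained on the sphere $S^\beta$.

### C. Convergence Analysis

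*Theorem 5:* Consider the setting of Section IV-C, with $\beta\ge1$. Suppose that $b$ and $\mathcal F$ are smooth and bounded, with bounded first and second derivatives. Algorithm 1 satisfies

$$\frac1\Upsilon\sum_{t=1}^{\Upsilon}\mathbb E\|\nabla\bar{\mathcal F}(\theta^t)\|^2\le C\left(\sqrt{V_K/\Upsilon}+K^{-2\beta}\right).\tag{8}$$

Thus $K=O(\varepsilon^{-1/\beta})$ and $\Upsilon=O(\varepsilon^{-4})$ make the left side at most $\varepsilon^2$. When $\beta=1$, the bound on $\Upsilon$ has an additional factor $\log(1/\varepsilon)$.

### D. Discussions

One might hope to remove the heavy tails by choosing a different loss or solver. The next theorem limits all such choices and does not use the form (2) of the loss.

Call a measurable rule $X:\mathbb R^n\to\mathcal M$ *consistent* if it is continuous on an open set $O$ and $X\circ\iota=\mathrm{id}$ for some continuous $\iota:\mathcal M\to O$. Here $\iota(x)$ represents noiseless data generated by $x$. We regard $\mathcal M$ as embedded in any Euclidean space.

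*Theorem 6:* Let $\mathcal M$ be connected, with $\pi_j(\mathcal M)\ne0$ for some $j\ge1$, and let $X$ be consistent. Suppose that a matrix function $G(a)$ satisfies $\mathbb EG(a)=\nabla_{\bar a}\mathbb EX(a)$ for every mean $\bar a$, where $a\sim N(\bar a,\sigma^2I)$. Then $\mathbb E\|G(a)\|^{j+1}=\infty$ for every $\bar a$.

The theorem covers any unbiased pathwise derivative of a consistent rule, whether computed implicitly or by unrolling. It does not cover score-function estimators, which depend on $\bar a$ as well as $a$.

## VI. Examples

We take $\ell=0$. Each manifold below lies in a sphere centered at the origin, so Assumption 1 holds. We compute $\beta$ by Proposition 1.

*1) PCA on Grassmann Manifolds:* Represent subspaces by orthogonal projectors, with $a$ symmetric or Hermitian. Critical points are invariant subspaces. The Hessian eigenvalues are the differences between selected and unselected eigenvalues of $a$. Each difference occurs once in the real case and twice in the complex case. A positive Hessian forces the unique leading subspace. Exchanging the two eigenvectors adjacent to the cutoff, for a simple spectrum, makes one difference negative. Hence $\beta=1$ and $\beta=2$, respectively.

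*2) Stiefel Manifolds:* On $\mathrm{St}(p,d)$ with $p<d$, a critical point satisfies $a=XS$ for a symmetric $S$, with eigenvalues $s_i$. The Hessian has eigenvalues $(s_i+s_j)/2$ for $i<j$, and $s_i$ with multiplicity $d-p$. If $S\succ0$, then

$$L_a(Y)-L_a(X)=\tfrac12\operatorname{tr}\big((Y-X)S(Y-X)^\top\big)>0\qquad(Y\ne X).$$

Every other nondegenerate critical point has index at least $d-p$. Equality holds for $S=\operatorname{diag}(-1,3,\dots,3)$.

*3) Rotation Groups:* On $\mathrm{SO}(d)$ with $d\ge2$, only the eigenvalues $(s_i+s_j)/2$ remain. If all are positive, decomposing a rotation $R\ne I$ into planar rotations gives $\operatorname{tr}(S(I-R))>0$. So the minimizer is unique and global. The choice $S=\operatorname{diag}(-1,-1,3,\dots,3)$ has index one.

*4) Rank-One Tensors:* On $\{v^{\otimes3}:v\in S^{d-1}\}$ with $d\ge2$, take $a=2e_1^{\otimes3}+e_2^{\otimes3}$. The point $v=e_2$ is a spurious nondegenerate minimum.

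TABLE I
Worst-Case Behavior Over Tasks

| Manifold | $\beta$ | Unbiased | Finite moments | Bias of $K$ terms |
|---|---|---|---|---|
| Rank-one cubic tensors | 0 | No | Not addressed | Does not vanish |
| Real Grassmann, $\mathrm{SO}(d)$ | 1 | Yes | $r<2$ | $\Theta(K^{-1})$ |
| Complex Grassmann | 2 | Yes | $r<3$ | $\Theta(K^{-2})$ |
| $\mathrm{St}(p,d)$, $p<d$ | $d-p$ | Yes | $r<d-p+1$ | $\Theta(K^{-(d-p)})$ |

In the last three rows, $\pi_\beta(\mathcal M)\ne0$. By Theorem 6, no consistent rule with an unbiased pathwise derivative has more finite moments.

## VII. Conclusion

For identifiable inner losses that are affine in Gaussian data on a compact manifold, the connectivity of the sublevel sets determines whether implicit differentiation is unbiased. When it is, the same integer gives the tail exponent and the order of the truncation bias.

The criterion concerns all data, because Gaussian noise has full support. A nonzero bias can still be small if ties occur only at unlikely data. Apart from (7), we have not tracked the dependence of constants on dimension. Exact criteria for singular feasible sets and for losses that are nonlinear in the data remain open.

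## Appendix: Proofs

### A. Rays of Critical Points

A point $x$ is critical for $L_a$ exactly when $a-\operatorname{grad}\ell(x)$ is normal to $\mathcal M$ at $x$. Within this affine bundle, the pairs satisfying Assumption 1 form an open set with nonempty convex fibers. A partition of unity gives a smooth section $a_0(x)$. By compactness,

$$L_{a_0(x)}(y)-L_{a_0(x)}(x)\ge c\|y-x\|^2,\qquad H_0(x):=\operatorname{Hess}L_{a_0(x)}(x)\succeq cI.\tag{9}$$

For least squares, we take $a_0(x)=x$, so $H_0=I$.

Every critical pair has the form $a=a_0(x)+s\nu$, with $s\ge0$ and $\nu$ a unit normal. Along this ray,

$$L_a(y)-L_a(x)=L_{a_0(x)}(y)-L_{a_0(x)}(x)-s\langle\nu,y-x\rangle.\tag{10}$$

Hence, if $x$ is a global minimizer at $s$, it is the unique global minimizer at every smaller value.

The Hessian along the ray is $H=H_0-sA_\nu$, where $A_\nu=\operatorname{Hess}\langle\nu,\cdot\rangle$. Let $\kappa_1\ge\dots\ge\kappa_m$ be the eigenvalues of $H_0^{-1}A_\nu$, and put

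$$\mu=1-s\kappa_1=\min_{v\ne0}\frac{\langle v,Hv\rangle}{\langle v,H_0v\rangle}.$$

When $\mu>0$, we have $c\mu\le\lambda\le C\mu$.

Define $E(x,s\nu)=a_0(x)+s\nu$ on the normal bundle. Differentiating the critical-point equation gives $H\dot x=\Pi\dot a$, where $\Pi$ is the tangent projection. Thus $dE$ is block triangular with diagonal blocks $H$ and $I$. Its rank is $n-\dim\ker H$, and its volume element is

$$da=|\det H|\,s^{n-m-1}\,ds\,d\nu\,dx,\qquad\det H=\det H_0\prod_{i=1}^m(1-s\kappa_i).\tag{11}$$

### B. Proof of Proposition 1

Call $a$ *generic* if all critical points of $L_a$ are nondegenerate and have distinct values. Such data are dense. Indeed, Sard's theorem for $E$ gives nondegeneracy. The finitely many critical values then have distinct gradients $-x$ with respect to $a$, so a small perturbation separates them.

Let $j$ be the smallest index described in the proposition. It exists because a generic loss has a nondegenerate maximum. Choose $(x,a)$ attaining it.

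We may assume that $x$ is not a global minimizer. If it ties with $y\ne x$, replace $a$ by $a+t(y-x)$ with $t>0$ small. The value on the critical branch through $x$ then exceeds the value at $y$ by $t\|y-x\|^2+o(t)$. A further small perturbation makes $a$ generic.

Let $M_-$ and $M_+$ be the sublevel sets just below and above this critical value. Both are nonempty, and $H_j(M_+,M_-)=\mathbb Z$. The exact homology sequence gives $\widetilde H_j(M_+)\ne0$ or $\widetilde H_{j-1}(M_-)\ne0$. By the Hurewicz theorem, they are not both $j$-connected. Therefore $\beta\le j$.

Conversely, a nonempty regular sublevel set of a generic loss is homotopy equivalent to a point with cells of dimension at least $j$ attached. It is $(j-1)$-connected. For arbitrary $a$ and $t$, each compact subset of $\{L_a<t\}$ lies in such a sublevel set that is itself contained in $\{L_a<t\}$. Every sphere of dimension less than $j$ can therefore be filled, so $\beta\ge j$. ∎

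*Lemma 1:* Suppose that $\beta\ge1$.

1) If $\kappa_1>0$, its multiplicity is at least $\beta$.
2) At any critical pair with $\mu>0$,

$$L_a(y)-L_a(x)\ge c\min(\mu,1)\|y-x\|^2\qquad\text{for all }y\in\mathcal M.\tag{12}$$

*Proof:* For $s$ slightly larger than $1/\kappa_1$, the point $x$ is nondegenerate, with index equal to the multiplicity of $\kappa_1$. Proposition 1 gives the first claim.

For the second, put $t=\min(\mu,1)/2$ and write $a=ta_0(x)+(1-t)a'$. The point $x$ is critical for $L_{a'}$, with Hessian $(H-tH_0)/(1-t)\succ0$. By Proposition 1, it minimizes $L_{a'}$. Combining this with (9) gives (12). ∎

### C. Proof of Proposition 2

*Lemma 2:* The set $Z$ of data with a degenerate global minimizer, or with at least three global minimizers, is closed and satisfies $\mathcal H^{n-1}(Z)=0$.

*Proof:* If all global minimizers are nondegenerate, there are finitely many. For nearby data, all minimizers lie on their smooth continuations. This proves closedness.

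Three tied minimizers cannot be collinear. Otherwise, for every datum, the loss at the middle point would be a convex combination of the other two losses, contradicting Assumption 1. Triple ties between nondegenerate branches therefore lie in countably many submanifolds of codimension two.

A degenerate global minimizer has $\mu=0$. Such data lie in the image of the locally Lipschitz map

$$(x,\nu)\longmapsto E(x,\nu/\kappa_1),$$

defined on an open subset of the $(n-1)$-dimensional unit normal bundle. We claim that its derivative has rank at most $n-2$ wherever $\kappa_1$ is differentiable and $x$ is a global minimizer.

If $\dim\ker H\ge2$, this follows from the rank of $dE$. Otherwise, let the unit vector $v$ span $\ker H$. Near this pair, $\lambda$ is smooth with nonzero radial derivative, so $\{\lambda=0\}$ is a hypersurface in the normal bundle. The kernel of $dE$ is spanned by the vector with $(\dot x,\dot a)=(v,0)$. Along this vector,

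$$d\lambda=\frac{d^3}{dt^3}\Big|_{t=0}L_a(\exp_xtv)=0,$$

because $t=0$ is a minimum at which the first two derivatives vanish. The kernel is thus tangent to the hypersurface, which proves the claim. By the area formula [24], the image of these points is $\mathcal H^{n-1}$-null. ∎

*Step 1: The Hessian of the optimal value.* The function $h(a)=-\min L_a$ is convex and Lipschitz, with $\nabla h=x^*$ almost everywhere. Testing against a cutoff shows that the positive measure $\Delta h$ gives mass at most $CR^{n-1}$ to every ball of radius $R$. By Lemma 2, it gives no mass to $Z$. Neither does the positive semidefinite measure $D^2h$.

Off $Z$, the function $h$ is locally smooth or the maximum of two smooth functions with different gradients. Hence $\mathcal T$ is a smooth hypersurface with normal $[x]/\|[x]\|$, and

$$D^2h=H^{-1}\Pi\,da+\frac{[x][x]^\top}{\|[x]\|}\,\mathcal H^{n-1}|_{\mathcal T}.\tag{13}$$

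The mass bound and Gaussian decay show that both integrals in (5) converge absolutely.

*Step 2: Displacement of minimizers.* We use a pointwise stability bound, related to the estimates for perturbed leaders in [25]. Define

$$\Delta_th(a)=t^{-2}\sum_{i=1}^n\big(h(a+te_i)+h(a-te_i)-2h(a)\big).$$

Each summand is nonnegative. Suppose that $x$ minimizes $L_a$ and $y$ minimizes $L_a+u$, where $u$ is Lipschitz with constant $t/(2\sqrt n)$. Then $L_a(y)-L_a(x)\le t\|y-x\|/(2\sqrt n)$. Using $x$ and $y$ as competitors in the definition of $h$ gives

$$h(a+te_i)+h(a-te_i)-2h(a)\ge t|y_i-x_i|-\frac{t\|y-x\|}{2\sqrt n}.$$

Choosing the largest coordinate yields $\|y-x\|\le2\sqrt n\,t\,\Delta_th(a)$.

Put $\phi(\vartheta,a)=\mathcal F(x^*(\theta_0+\vartheta,a),\theta_0+\vartheta)$. For small $\vartheta\ne0$, $R\ge1$, and $\|a\|\le R$, we obtain

$$\frac{|\phi(\vartheta,a)-\phi(0,a)|}{\|\vartheta\|}\le C\big(1+R\,\Delta_th(a)\big),\qquad t=C'R\|\vartheta\|.\tag{14}$$

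Integrating along coordinate lines gives $\int_{\|a\|\le R}\Delta_th\le CR^{n-1}$, uniformly in $t$. Summing over shells, the contribution of large data to the expectation of the left side of (14) is uniformly small.

Now fix $R$. Choose a smooth compactly supported $\psi\ge0$, equal to one near $Z\cap\{\|a\|\le R\}$, with $\int\psi\,(da+d\Delta h)$ arbitrarily small. Since

$$\int\psi\,\Delta_th=\int h\,\Delta_t\psi\longrightarrow\int\psi\,d\Delta h,$$

the contribution of that neighborhood of $Z$ is also arbitrarily small in the limit $\vartheta\to0$.

*Step 3: Differentiation away from $Z$.* It remains to differentiate $\int\chi\rho\phi$ for smooth cutoffs $\chi$ with compact support outside $Z$. Near a unique minimizer, the derivative of $\phi$ is $g$.

Near a tie, let $v^\pm$ be the inner values of the two branches and $\mathcal F^\pm$ their outer values. Then

$$\phi=\mathcal F^-+(\mathcal F^+-\mathcal F^-)\mathbf1_{\{v^+<v^-\}}.$$

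The difference $v^+-v^-$ has gradient $-[x]$ in $a$ and $[\partial_\theta\mathcal L]$ in $\theta$. Differentiating the moving region gives the surface term in (5), weighted by $\chi$. Letting $\chi$ increase to one off $Z$ and applying Steps 1 and 2 completes the proof. ∎

### D. Proof of Theorem 2

By Lemma 1, $E$ maps $\{\mu>0\}$ diffeomorphically onto the set of data with a unique nondegenerate minimizer. This set has full measure. By (11), the conditional density of $s$ given $(x,\nu)$ is proportional, on $\{\mu>0\}$, to

$$w(s)=\rho(a_0(x)+s\nu)\,s^{n-m-1}\prod_i(1-s\kappa_i).$$

*Upper bound.* Put $D=\max_x\|a_0(x)-\bar a\|$ and $\Lambda=2n+D^2/\sigma^2$. We prove

$$\mathbb P(\mu\le\varepsilon)\le e(\Lambda\varepsilon)^{\beta+1}.\tag{15}$$

We may assume that $\varepsilon\le1/\Lambda$. Only rays with $\kappa_1>0$ contribute. On such a ray, put $f=1/\kappa_1$, so that $s=f(1-\mu)$. For $0<\mu\le\varepsilon$, define $\mu'=\mu/(\Lambda\varepsilon)$ and $s'=f(1-\mu')\le s$.

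By Lemma 1, at least $\beta$ of the ratios $(1-s\kappa_i)/(1-s'\kappa_i)$ equal $\Lambda\varepsilon$. Each remaining ratio is at most $s/s'$, and $s/s'\le e^{2/\Lambda}$. Also, $s-s'\le f/\Lambda$ and $s+s'\ge f$, so

$$\log\frac{\rho(a_0+s\nu)}{\rho(a_0+s'\nu)}\le\frac{(s-s')(2D-s-s')}{2\sigma^2}\le\frac{D^2}{2\sigma^2\Lambda}.$$

Therefore $w(s)\le e(\Lambda\varepsilon)^\beta w(s')$. The change of variables from $\mu$ to $\mu'$ supplies one more factor $\Lambda\varepsilon$. This proves (15), and hence (7).

On the shell $R-1\le\|a\|\le R$, the event $\omega\le\varepsilon$ implies $\mu\le CR\varepsilon$. There, $\rho$ is at most $Ce^{-cR^2}$ times the Gaussian density with doubled variance. Applying (15) to that density and summing over integers $R\ge1$ gives the upper bound in (6). The constant is uniform for $\bar a$ in a bounded set.

*Lower bound.* Proposition 1 provides a nondegenerate critical point of index $\beta$. On its ray, $\kappa_\beta>1/s_1>\kappa_{\beta+1}$ for some $s_1>0$, with the convention $\kappa_{m+1}=-\infty$. These inequalities persist on a compact neighborhood in the unit normal bundle.

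On that neighborhood, Lemma 1 forces $\kappa_1=\dots=\kappa_\beta$. The other factors in (11) are bounded below when $0<\mu\le1/2$. The joint density is thus at least $c\mu^\beta$ there. Integrating gives, for some fixed $R$,

$$\mathbb P(\omega\le\varepsilon,\ \|a\|\le R)\ge c\,\varepsilon^{\beta+1},\qquad0<\varepsilon\le1.\tag{16}$$

This proves the lower bound in (6). ∎

### E. Proof of Theorem 1

Statements 2) and 3) are equivalent by Proposition 1.

Suppose that $\beta\ge1$. Proposition 1 gives $\mathcal T=\varnothing$, so (5) proves unbiasedness. Since $\|B\|\le C(1+\|a\|)$, we have $\|g\|\le C/\omega$. By (6), all moments of order $r<\beta+1$ are finite. By (13), $x^*\in W^{1,r}_{\rm loc}$ for the same $r$.

By (16), $\lambda^{-1}$ is not locally in $L^{\beta+1}$. This excludes 4) for $r\ge\beta+1$. It also excludes 1), because the gradients of the shift tasks are the columns of $H^{-1}\Pi$.

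Suppose now that $\beta=0$. The proof of Proposition 1 gives a nondegenerate local minimizer $x$ that is not global. Follow the segment from $a_0(x)$ to the corresponding datum. The Hessian at $x$ remains positive definite. Let $a_1$ be the last point at which $x$ is a global minimizer. It is interior to the segment.

Choose a small open neighborhood $W$ of $x$. For data near $a_1$, the continuation of $x$ is the unique minimizer on $\overline W$. The continuous function

$$a\longmapsto\min_{\overline W}L_a-\min_{\mathcal M\setminus W}L_a$$

takes both signs near $a_1$, by (10). Its zero set meets every segment in an open family of parallel segments, so it has positive $\mathcal H^{n-1}$-measure. Each zero is a datum with several minimizers. Lemma 2 now gives $\mathcal T\ne\varnothing$. By (13), statement 4) fails for every $r\ge1$.

Fix a tie $x^\pm$, and let $z(x)=\langle x^+-x^-,x\rangle$. Choose smooth nondecreasing functions $\chi_1,\chi_2$ that equal zero at $z(x^-)$ and one at $z(x^+)$, and whose derivatives have disjoint supports. Consider the task

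$$\mathcal F=\chi_1\circ z,\qquad\mathcal L=L_a+\theta\,\chi_2\circ z,\qquad\theta_0=0.$$

At every point, either $\operatorname{grad}\mathcal F$ or $B$ vanishes. Hence $g=g_K=0$. The surface integrand in (5) is nonnegative everywhere and positive near the chosen tie. Thus $\bar{\mathcal F}'(0)<0$, and 1) fails. ∎

### F. Proof of Theorem 3

The truncation replaces $H^{-1}$ by $H^{-1}-H^{-1}(I-\eta H)^K$. Consequently,

$$\|g-g_K\|\le C\omega^{-1}e^{-K\omega},\qquad\|g_K\|\le C\min(K,\omega^{-1}).$$

Split the expectation into the events $2^j/K<\omega\le2^{j+1}/K$. By (6),

$$\mathbb E\big[\omega^{-1}e^{-K\omega}\big]\le CK^{-\beta}\sum_{j\in\mathbb Z}2^{j\beta}e^{-2^j}\le CK^{-\beta}.$$

Similarly, $\mathbb E\min(K,\omega^{-1})^2\le1+C\int_1^Kt^{-\beta}dt\le CV_K$.

For the lower bound, sum the $i$th component of the bias of the $i$th shift task over $i$. The result is

$$\mathbb E\operatorname{tr}\big(H^{-1}(I-\eta H)^K\big)\ge cK\,\mathbb P\big(\omega\le1/(2K),\ \|a\|\le R\big)\ge cK^{-\beta},$$

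where the last step uses (16). ∎

### G. Proof of Theorem 4

Write $L_a^u=L_a+u$. Let $a'=a_0(x)+s\nu$ and $a=a'+\operatorname{grad}u(x)$. Taylor's theorem and compactness give

$$L_a^u(y)-L_a^u(x)=L_{a'}(y)-L_{a'}(x)+O(\tau\|y-x\|^2).\tag{17}$$

The perturbed Hessian is $H^u=H+\operatorname{Hess}u$, where $H$ and $\mu$ refer to the unperturbed pair $(x,a')$. For small $\tau$, the perturbed family satisfies Assumption 1 and (9), with section $a_0+\operatorname{grad}u$ and uniform constants.

Consider a point $a$ of its tie set $\mathcal T^u$, with minimizers $x$ and $y$. Equations (12) and (17) force $\mu\le C\tau<1$. By Lemma 1, $H=\mu H_0$ on a subspace of dimension at least $\beta$. Hence $H^u$ has at least $\beta$ eigenvalues in $[0,C\tau]$, and

$$\det H^u\le C\tau^\beta(1+s)^m.\tag{18}$$

The normal to $\mathcal T^u$ is $N=(y-x)/\|y-x\|$. Applying (9) and (10) to the perturbed family gives $s\langle\nu,N\rangle\ge c\|y-x\|$. In particular, the ray crosses $\mathcal T^u$ transversally.

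Partition $\mathcal T^u$ into countably many Borel pieces, each with a smooth choice of $x$. The map $a\mapsto(x,\nu)$ is injective, because a ray has at most one point at which $x$ is a tied global minimizer. Contracting the volume element (11) with $\partial_s$ gives, on $\mathcal T^u$,

$$|\langle\nu,N\rangle|\,d\mathcal H^{n-1}=\det H^u\,s^{n-m-1}\,d\nu\,dx.$$

By Proposition 2 and (18), the bias is at most

$$C\int_{\mathcal T^u}(1+\|a\|)\|[x]\|\,\rho\,d\mathcal H^{n-1}\le C\tau^\beta\sup_a(1+\|a\|)^{n+1}\rho(a)\le C\tau^\beta.$$

For sharpness, take $\ell=0$ on $S^\beta\subset\mathbb R^{\beta+1}$, whose connectivity index is $\beta$. Let $u=-\tau x_1^2/2$, so $\|u\|_{C^2}=O(\tau)$. Every datum with $a_1=0$ and $\|a\|<\tau$ lies in $\mathcal T^u$. Its two minimizers differ only in their first coordinate, by $2\sqrt{1-\|a\|^2/\tau^2}$. For the first shift task, (5) gives bias at least $c\tau^\beta$. ∎

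### H. Proof of Theorem 5

Differentiating the Gaussian density shows that $\bar{\mathcal F}$ has a bounded Hessian. Since $b$ and its derivative are bounded, the upper bounds of Theorems 2 and 3 hold uniformly in $\theta$.

Put $\zeta=K^{-\beta-2}$. We first show that $\hat x$ is an exact solution for nearby data. It is critical for $a'=a+\operatorname{grad}L_a(\hat x)$. Its Hessian is unchanged, because the added vector is tangent at $\hat x$. Choose $c_0>0$ with $H_0\succeq c_0I$, and set

$$a''=(1-q)a'+q\,a_0(\hat x),\qquad q=\frac{2\delta}{c_0+2\delta}.$$

Then $\hat x$ is a nondegenerate local minimizer of $L_{a''}$, and hence a global minimizer. Also, $\|a''-a\|\le C\zeta$. Therefore $L_a(\hat x)-L_a(x^*)\le C\zeta\|\hat x-x^*\|$. By (12),

$$\|\hat x-x^*\|\le C\zeta/\omega.$$

The matrix $J(x)=(I-\eta\operatorname{Hess}L_a(x))\Pi_x$ is $C$-Lipschitz in $x$. Its norm is at most $1+C\zeta$ at both $\hat x$ and $x^*$. Since $K\zeta\le1$, telescoping its powers gives

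$$\|\hat g-g_K\|\le C\min(K,K^2\zeta/\omega).$$

We have $\mathbb E\omega^{-1}\le C$ by (6). This error therefore has mean at most $CK^{-\beta}$ and second moment at most $CK^3\zeta\le C$. By Theorem 3, $\hat g$ has bias at most $CK^{-\beta}$ and second moment at most $CV_K$.

With $\gamma=(\Upsilon V_K)^{-1/2}$, smoothness now yields

$$\mathbb E\bar{\mathcal F}(\theta^{t+1})\le\mathbb E\bar{\mathcal F}(\theta^t)-\frac\gamma2\mathbb E\|\nabla\bar{\mathcal F}(\theta^t)\|^2+C\gamma K^{-2\beta}+C\gamma^2V_K.$$

Summing over $t$ proves (8). ∎

### I. Proof of Theorem 6

Suppose that $\mathbb E\|G\|^{j+1}<\infty$ for a mean $\bar a$, with density $\rho$. By Hölder's inequality, the function

$$z\longmapsto\int\Big(G(a)+X(a)\big(z-(a-\bar a)/\sigma^2\big)^\top\Big)e^{z^\top a}\rho(a)\,da$$

is entire on $\mathbb C^n$. It vanishes for real $z$, by unbiasedness at the mean $\bar a+\sigma^2z$. It therefore vanishes for imaginary $z$, where it is the Fourier transform of the distribution $(G-DX)\rho$. Hence $DX=G$, and $X\in W^{1,j+1}_{\rm loc}$.

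Let $f:S^j\to\mathcal M$ be continuous. Approximate $\iota\circ f$ uniformly by a smooth map, and extend that map to a smooth $\varphi:\mathbb R^{j+1}\to\mathbb R^n$. Smooth approximation of $X$ and Fubini's theorem show that, for almost every $z$,

$$w=X(\varphi+z)\in W^{1,j+1}(B_2),$$

where $B_2$ is the ball of radius two. Take $z$ small. Then $w$ is continuous near $S^j$, and $w|_{S^j}$ is homotopic to $f$.

Following [11], let $w_\varepsilon(y)$ be the average of $w$ on $B(y,\varepsilon)$. The Poincaré inequality in dimension $j+1$ gives

$$\operatorname{dist}(w_\varepsilon(y),\mathcal M)\le C\|Dw\|_{L^{j+1}(B(y,\varepsilon))}.$$

The right side tends to zero uniformly on the closed unit ball. For small $\varepsilon$, nearest-point projection therefore turns $w_\varepsilon$ into a continuous map from that ball to $\mathcal M$. Its boundary values are uniformly close to $w|_{S^j}$, hence homotopic to $f$. Thus every $f$ is null-homotopic, contradicting $\pi_j(\mathcal M)\ne0$. ∎
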